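# Near-linear diameter of the Curveball state graph for binary matrices with arbitrary row sums and column sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Curveball algorithm randomizes a binary matrix by trades, each of which redistributes the ones of two rows. Its state graph is known to be connected, and a classical argument of Ryser joins any two states with $n$ rows by $O(n^2)$ trades. We show that $O(n\log^2 n)$ trades suffice, for all row sums and column sums and any number of columns. A counting argument shows that $\frac12 n\log_2 n$ trades can be necessary, so our bound is optimal up to one logarithmic factor. For equal row sums the worst case is $\Theta(n\log n)$. Our trades are chosen with knowledge of both matrices. In contrast, a single list of row pairs that serves all matrices must have quadratic length.

## I. INTRODUCTION

Random binary matrices with fixed row sums and column sums, or *margins*, are a standard null model in ecology and network science. They are usually generated by modifying an observed matrix many times. The switching method changes four entries in each step. The Curveball algorithm [1,2] makes a *trade*, which may change two rows completely.

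Carstens [3] proved that the Curveball algorithm samples uniformly and studied whether it can be accelerated by excluding failed trades. The proof obtains irreducibility from the fact that every switch is a trade. This leaves open how much closer together the states become when larger trades are allowed. The answer limits every modification of the algorithm, since no rule for selecting trades can produce a matrix that is out of its reach.

Two $n\times m$ matrices with the same margins can be of order $nm$ switches apart; see Ref. [4] for the graph of switches. For trades, Ryser's argument [5] gives the bound $n(n-1)$, as we recall below. Fu, Qin, and Wang [6] recently proved that the relaxation time of the Curveball chain is at most $\binom n2$, which is attained when only one pair of rows can trade. Recent results on sequences of matroid bases [7,8] cover equal row sums, but they count single exchanges or have constants that depend on the row sum. We know of no earlier subquadratic bound that holds for all margins and all $m$.

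Let $D(n)$ be the largest number of trades needed to join two matrices with $n$ rows and the same margins. We prove that

$$\tfrac12\, n\log_2 n\;\le\; D(n)\;\le\; O(n\log^2 n).$$

The upper bound is our main result. The lower bound adapts the counting argument for permuting records in external memory [9], a problem that goes back to Floyd [10]. For equal row sums, the idea behind the Beneš network [11] gives a matching upper bound. That idea fails for unequal row sums, because a row may be contained in its intended partner. These are the no-trade row pairs of Ref. [3], and most of our work goes into routing around them.

Section II describes the state graph, proves the lower bounds, and treats equal row sums. Section III shows that any set of switches in disjoint columns can be performed with $O(n\log n)$ trades. Section IV deduces the general upper bound, and Sec. V discusses the consequences for sampling.

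## II. THE STATE GRAPH OF THE CURVEBALL ALGORITHM

### A. Description of the state graph

Let $A$ be a binary $n\times m$ matrix with row sums $r_1,\dots,r_n$. A *trade* on rows $i$ and $j$ replaces $A$ by any binary matrix that has the same margins and agrees with $A$ outside these rows. The state graph joins two matrices when they differ by a trade. Thus $D(n)$ is its largest diameter over all $m$ and all margins. Trades are reversible, so we may bound the distance from $A$ to $B$ by applying trades to both until they agree.

A *switch* replaces a $2\times2$ checkerboard submatrix by the opposite checkerboard. It has an *end* in each of its two rows. Switches that use the same two rows and disjoint columns together form one trade. A *batch* is a set of available switches with pairwise disjoint columns. All implied constants below are absolute.

**Lemma II.1.** If $A$ and $B$ have the same margins, then $n-1$ trades on each make their first rows equal. Hence $D(n)\le n(n-1)$.

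*Proof.* We follow Ryser [5]. Fix a set $S$ of $r_1$ columns with the largest sums. Match the columns $a\in S$ having $A_{1a}=0$ with the columns $b\notin S$ having $A_{1b}=1$. The sum of $a$ is at least that of $b$, so some row $j$ has a one in $a$ and a zero in $b$. The resulting switches form a batch, and grouping them by $j$ gives $n-1$ trades. Afterwards the first row is the indicator of $S$. Do the same for $B$, and continue with the other rows. ∎

### B. Lower bounds

**Theorem II.2.** We have $D(n)\ge\frac12n\log_2n$, even for equal row sums. Moreover, take all row sums equal to $n$ and all column sums equal to one, and fix $\epsilon>0$. Any algorithm that makes at most $(\frac12-\epsilon)n\log_2n$ trades from a given matrix has total variation distance $1-o(1)$ from uniform as $n\to\infty$.

*Proof.* There are $(nr)!/(r!)^n$ matrices with row sums $r$ and column sums one. This is the largest of at most $(nr+1)^n$ multinomial coefficients with sum $n^{nr}$. At most $n^24^r$ matrices are within one trade of a given matrix. The fraction of states within $t$ trades is therefore at most

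$$(n^24^r)^t\,(nr+1)^n\,n^{-nr}.$$

If $t<\frac12n\log_2n$, this tends to zero as $r\to\infty$. If $r=n$ and $t\le(\frac12-\epsilon)n\log_2n$, it tends to zero as $n\to\infty$. ∎

Call a list of row pairs *universal* if trades on these pairs, in this order, can join any two matrices with the same margins and $r_1\ge\dots\ge r_n$. Lemma II.1 gives a universal list of length $n(n-1)$. This is optimal up to a factor of two.

**Theorem II.3.** Every universal list has length at least $\binom n2$.

*Proof.* Fix $i<n$ and take $2(n-i)$ columns, each with sum $i$. Let the rows before $i$ consist of ones, let row $i$ have sum $n-i$, and let the later rows have sum one. There are two such matrices whose $i$th rows are disjoint. Row $i$ can trade only with later rows, and each trade replaces at most one of its ones. So the list contains at least $n-i$ pairs whose smaller row is $i$. Now sum over $i$. ∎

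### C. Equal row sums

**Theorem II.4.** If all row sums are equal, the state graph has diameter at most $3n\log_2n$.

*Proof.* First let $n$ be even. Call rows $2q-1$ and $2q$ the $q$th *couple*. Form a graph with one vertex for each column and two vertices $q_A,q_B$ for each couple. Join column $a$ to $q_A$ if the rows of couple $q$ differ in column $a$ of $A$, and do likewise for $B$. All degrees are even, so there is an orientation with equal indegree and outdegree at every vertex.

Each edge represents a single one in a couple. In $A$, put this one in the odd row exactly when the edge points to the column. In $B$, use the opposite rule. This takes one trade per couple in each matrix. Balance at the column vertices says that the odd rows of $A$ and $B$ now have the same column sums. The same then holds for the even rows.

If $n$ is odd, first remove a row by Lemma II.1. The largest diameter therefore satisfies $D_=(n)\le2D_=(\lfloor n/2\rfloor)+3n$, with $D_=(1)=0$. ∎

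## III. PERFORMING MANY SWITCHES WITH FEW TRADES

A batch may involve all $\binom n2$ row pairs. We show that it can nevertheless be performed with $O(n\log n)$ trades. Throughout this section $r_1\ge\dots\ge r_n$, and we refer to row pairs as *edges*.

### A. Moving a switch along a path

We use a rearrangement familiar from comparison arguments for exclusion processes [12]. Let $x_0\cdots x_s$ be a word in two symbols with $x_0\ne x_s$. Transpose positions $j-1$ and $j$, first for those $j$ with $x_j=x_s$ in the original word, in increasing order, and then for the remaining $j\ge1$ in decreasing order.

The first pass shifts each run of the symbol $x_s$ one place to the left. The second carries the first symbol of each run to the place vacated by the previous run, or to position $0$ for the first run. The net effect is to exchange $x_0$ and $x_s$. Each adjacent pair is transposed once, and each transposition moves the symbol $x_s$ to the left past the other symbol. We call this *sliding*.

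A *sweep* lists a set of edges in increasing or decreasing order of their smaller row.

**Lemma III.1.** Let $u_0<\dots<u_s$ be rows, and let a switch be available on rows $u_0,u_s$ and columns $a,b$. Suppose that for each $j\ge1$ a *helper* column $e_j\notin\{a,b\}$ has a one in row $u_{j-1}$ and a zero in row $u_j$, and that consecutive helpers are distinct. Then the switch is a composition of switches on the edges $\{u_{j-1},u_j\}$, made in four sweeps of alternating direction. These touch only columns $a,b$ and the two specified entries of each helper.

*Proof.* Suppose that column $b$ has its zero in row $u_0$. Apply sliding to column $b$ along the path. Each transposition moves a one from some $u_j$ to $u_{j-1}$. Moving the one of $e_j$ the other way makes it a switch. Then apply sliding to column $a$, moving the one of each helper back. ∎

### B. A sparse network of row pairs

Let $n$ be even. Give row $i$ the *position* $p_i=r_i-i/n$. Positions are strictly decreasing. We measure distances between rows, and lengths of edges, by $\ell(i,j)=|p_i-p_j|$. Thus

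$$|r_i-r_j|\le\ell(i,j)\le|r_i-r_j|+1.$$

The *span* of a row $x$ is the interval between the positions of the two rows in its couple. Its length is denoted by $\rho_x$.

For $\lambda>0$, choose the integer $s$ with $2^s\le\lambda<2^{s+1}$, and cut the real line into the intervals $[j2^s,(j+1)2^s)$. A row is a *$\lambda$-landmark* if its position is the smallest or largest one in its interval. Landmarks have three properties.

(a) A $\lambda$-landmark is a $\lambda'$-landmark for all $0<\lambda'\le\lambda$. An interval of length $c\lambda$ contains $O(1+c)$ $\lambda$-landmarks.

(b) If $\ell(x,y)\ge\lambda$, there is a $\lambda$-landmark $u$ between $x$ and $y$ with $\ell(x,u)<\lambda$, possibly $u=x$. Indeed, take the row in the interval of $x$ that is nearest to $y$.

(c) Each row $x$ is a $\rho_x$-landmark. This is (b) applied to the couple of $x$.

Let $H$ consist of all edges $\{u,v\}$ for which both $u$ and $v$ are $\ell(u,v)/2$-landmarks. This is a one-dimensional relative of the well-separated pair decomposition [13].

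**Lemma III.2.** The network $H$ has $O(n)$ edges.

*Proof.* Put $g_i=\ell(i,i+1)$, and say that $\{u,v\}$ covers $i$ if $u\le i<v$. Then

$$|H|=\sum_i\ \sum_{e\in H\text{ covering }i}\frac{g_i}{\ell(e)}.$$

For each $j\ge0$, property (a) shows that $O(1)$ edges of $H$ cover $i$ and have length in $[2^jg_i,2^{j+1}g_i)$. Each inner sum is therefore $O(1)$. ∎

Paths in $H$ are built as follows. Fix a target row $x$ and a radius $\rho>0$. Start at a row $u$ that equals $x$ or is an $\ell(u,x)/2$-landmark. While $\delta=\ell(u,x)>\rho$, use (b) to step to a $\delta/2$-landmark between $u$ and $x$ at distance less than $\delta/2$ from $x$. We call this *approaching $x$ with radius $\rho$*.

The condition on $u$ is preserved. Each step $e$ belongs to $H$ and satisfies

$$\rho<\delta<2\ell(e).\tag{1}$$

If at least one step is made, the last row is a $\rho/2$-landmark.

### C. Pinned switches

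The odd row of couple $q$ has $r_{2q-1}-r_{2q}$ surplus ones, which no trade within the couple can remove. The next lemma deals with the switches that this surplus obstructs.

**Lemma III.3.** Let $n$ be even, and consider a batch whose ends are labeled *pinned* or *free*. Suppose that couple $q$ contains at most $r_{2q-1}-r_{2q}$ pinned ends, for every $q$. Then $O(n)$ trades suffice to perform a subset of the batch that contains

(i) every switch with two pinned ends, and

(ii) for each row $k$, at least half of the switches that have a free end in $k$ and a pinned other end.

*Proof.* The span of an end is the span of its row. Different couples have disjoint spans, so

$$\text{an interval of length }\gamma\text{ contains the spans of at most }\gamma\text{ pinned ends.}\tag{2}$$

*Step 1: Selecting the switches.* A switch with two pinned ends is performed directly if its rows form an edge of $H$. Otherwise it is *routed*.

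For each row $k$ and each side of $k$, consider the switches with a free end in $k$ and a pinned end on that side. If there are any, let $h$ be the row of a median pinned end. Perform those with pinned end in $h$ by one trade. Call the others *near* if the pinned end lies between $h$ and $k$, and *far* otherwise.

Match as many far switches as possible to distinct near switches, called their *sponsors*, and route the matched far switches. The number left unperformed is the larger of the near and far counts, which is at most half of the total. Sponsors are not routed, and the span of the pinned end of a sponsor lies between $p_h$ and $p_k$.

The direct trades number $O(n)$. It remains to perform the routed switches.

*Step 2: Routes.* Let a routed switch have a pinned end in row $x$ and its other end in row $y$. Put $L=\ell(x,y)$. By (b), choose an $L/2$-landmark $w$ between them with $\ell(x,w)<L/2$. We join $w$ to both ends.

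For a pinned end, say in $x$, approach $x$ from $w$ with radius $\rho_x$. If the last row $v$ is not $x$, add the edge $\{v,x\}$ and call it *terminal*. This edge belongs to $H$ by (c).

For a free end in $y=k$, take $h$ from Step 1 and put $\rho=\ell(h,k)<L$. Approach $h$ from $w$ with radius $\rho$, and join the last row $v$ to $k$. If $w$ lies between $h$ and $k$, the approach makes no step. In all cases $v$ is a $\rho/2$-landmark and

$$\rho/2<\ell(v,k)\le2\rho.\tag{3}$$

By (a), there are $O(1)$ such edges for each $k$.

Every route is thus a monotone path, and the set $E$ of all edges used has size $O(n)$. Equations (1) and (3) give the following property.

(d) If $e$ is a nonterminal edge of the route of $\sigma$, then the span of a pinned end of $\sigma$ or of its sponsor lies entirely within distance $4\ell(e)$ of each row of $e$.

*Step 3: Congestion.* Partition the columns into *blocks*. The two columns of each switch $\sigma$ in the batch form a block, also called $\sigma$. Every other column is a block by itself. Let $z_{i\beta}$ be the number of ones of row $i$ in block $\beta$. Performing switches of the batch does not change these numbers.

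A terminal edge $\{v,x\}$ of $\sigma$ is *idle* if $z_{v\sigma}=1$. The *core* of $\sigma$ is its route with the idle edges removed. For $e=\{u,v\}\in E$, let $N(e)$ be the number of cores containing $e$, and put

$$\kappa(e)=1+\sum_\beta|z_{u\beta}-z_{v\beta}|\ \ge\ \ell(e).$$

Fewer than $\kappa(e)$ cores contain $e$ as a terminal edge, since the block of each contributes to this sum.

We claim that there is an absolute integer $C\ge1$ such that, for every row $u$ and every $\gamma>0$,

$$\sum_{e\ni u,\ \kappa(e)\le\gamma}N(e)\le C\gamma.\tag{4}$$

Call a routed switch *local* if it or its sponsor has a pinned end whose span lies in $[p_u-4\gamma,p_u+4\gamma]$. By (2) there are at most $8\gamma$ local switches. Each contributes at most two to the sum.

Suppose that a nonlocal switch contributes through an edge $e$. By (d), $e=\{v,x\}$ is terminal at a pinned end in $x$. Nonlocality gives $\rho_x>\gamma$, so $x$ is a $\gamma$-landmark. We show that $v$ is a $\gamma/2$-landmark. If $v\ne w$, this holds because $v$ is a $\rho_x/2$-landmark. If $v=w$, it suffices to show that $L\ge\gamma$.

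Suppose that $L<\gamma$, and let $y$ be the row of the other end. If that end is free, the span of the sponsor's pinned end lies between $p_x$ and $p_y$, so the switch is local. If it is pinned, nonlocality gives $\rho_y>\gamma$. Then $\{x,y\}\in H$ by (c), so the switch was not routed. Both cases are contradictions.

Both rows of $e$ are therefore $\gamma/2$-landmarks within distance $\gamma$ of $u$. There are $O(1)$ such edges, and each is terminal in fewer than $\gamma$ cores. This proves (4).

*Step 4: Reserving helpers.* For $e=\{u,v\}$ with $u<v$, call a block $\beta$ a *descent* of $e$ if $z_{u\beta}>z_{v\beta}$. Since $r_u\ge r_v$ and blocks have at most two columns, $e$ has at least $(\kappa(e)-1)/4$ descents.

We reserve $R(e)=\lfloor N(e)/(16C)\rfloor$ descents for each edge, so that edges sharing a row receive disjoint sets of blocks. This can be done greedily in order of increasing $\kappa$. Indeed, if $R(e)\ge1$, then $\kappa(e)\ge16$ by (4). Again by (4), the total demand of $e$ and the earlier edges meeting it is at most $\kappa(e)/8\le(\kappa(e)-1)/4$.

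Color the routed switches independently and uniformly with $K=128C$ colors. Let $X_{ej}$ be the number of switches of color $j$ whose core contains $e$, plus the number of switches of color $j$ whose block is reserved for $e$. This is a sum of independent variables with values in $[0,2]$. Its mean $\mu$ and its variance satisfy

$$\mu\le\frac{2N(e)}K\le\frac{R(e)+1}4,\qquad\operatorname{Var}X_{ej}\le2\mu.$$

If $R(e)\ge1$, then $\mu\le R(e)/2$, and

$$\mathbb E\,(X_{ej}-R(e))^+\le\frac{\operatorname{Var}X_{ej}}{R(e)-\mu}\le2.$$

If $R(e)=0$, this expectation is at most $1/4$. Hence some coloring has $\sum_{e,j}(X_{ej}-R(e))^+=O(n)$. After uncoloring $O(n)$ switches, we have $X_{ej}\le R(e)$ for all $e$ and $j$. Perform the uncolored switches one at a time.

*Step 5: Making the trades.* Treat the colors in turn. For color $j$, give each core through $e$ its own block reserved for $e$, avoiding the blocks of switches of color $j$. This is possible because $X_{ej}\le R(e)$. The block is a descent, so one of its columns is a helper for $e$ in the current matrix.

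Let $\sigma$ have color $j$. Its two end rows and the end rows of its core all read $10$ or $01$ in block $\sigma$. Apply sliding to the distinct rows among these. This expresses $\sigma$ as at most three switches in its own columns: one on each idle edge, and one between the end rows of the core if they are distinct. Lemma III.1 applies to the latter. So $\sigma$ can be performed within twelve alternating sweeps of $E$.

Different switches of color $j$ touch disjoint sets of entries, including their helpers. They can therefore share the same sweeps, with one trade per edge in each sweep. All colors together need at most $12K|E|=O(n)$ trades. ∎

### D. Arbitrary batches

**Theorem III.4.** Every batch in a matrix with $n$ rows can be performed with $O(n\log n)$ trades.

*Proof.* Let the batch lead from $A$ to $B$. We apply $O(n)$ trades to both, after which they differ by a batch in which the two rows of every switch have the same parity. Treating the odd and even rows separately then gives $T(n)\le2T(\lfloor n/2\rfloor)+O(n)$ for the largest cost $T(n)$.

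If $n$ is odd, perform the switches meeting the last row with $n-1$ trades, and discard that row. Next perform the switches with both ends in one couple.

We divide the relevant columns of each couple into *items*. Each end of a remaining switch gives a two-column item. Each other column in which the two rows differ gives a one-column item. The *weight* $\omega\in\{-1,0,1\}$ of an item is its number of ones in the odd row minus its number in the even row. Weights are the same in $A$ and $B$, and performing switches of the batch does not change them.

To *flip* an item is to exchange its two rows, in both $A$ and $B$. Flipping items of total weight zero in a couple is a trade in each matrix. Afterwards the matrices still differ by a batch, and each flipped end has moved to the other row of its couple.

The weights in couple $q$ sum to $r_{2q-1}-r_{2q}$. Pin this many items of weight $1$, so that the unpinned weights sum to zero. Apply Lemma III.3 to the switches whose ends both have nonzero weight. Call those among them that are not performed *pending*.

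We seek values $f\in[0,1]$ on the items of nonzero weight, where $f=1$ will mean a flip. We require that

$$\sum\omega f=0\quad\text{in each couple}.\tag{5}$$

For the two ends of a pending switch we also require $f=f'$ if their rows have the same parity, and $f=1-f'$ otherwise.

A fractional solution exists. Set $f=0$ on pinned items. No pending switch has two pinned ends. If it has one, the value at its free end is forced to be $0$ or $1$. By Lemma III.3(ii), we can match each such end to a distinct free end in the same row that belongs to a performed switch. Give the latter the value in $\{0,1\}$ for which the two terms $\omega(f-\frac12)$ cancel. Set $f=\frac12$ elsewhere. The left side of (5) is then half the sum of the unpinned weights, which is zero.

We round by passing to a vertex, as in discrepancy theory [14]. The solutions form a polytope with one variable in $[0,1]$ for each pending switch and one for each other item of nonzero weight. There are at most $n/2$ equations, so a vertex has at most $n/2$ fractional variables. Perform singly the pending switches whose variable is fractional.

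The fractional items are now constrained only by (5). In each couple they have weights $\pm1$ and an integer weighted sum. They can therefore be rounded to $0$ or $1$ without changing that sum.

Flip the items with $f=1$. Every switch that is still pending now has ends of equal parity. Each other remaining switch has an end of weight zero, which we flip if necessary. All flips together take one trade per couple in each matrix. ∎

This order is optimal. In the examples of Theorem II.2, any two states differ by a permutation of the columns. A permutation is a product of two involutions, and here each involution is a batch.

## IV. ARBITRARY ROW SUMS AND COLUMN SUMS

We again treat odd and even rows separately, but we no longer require their column sums in $A$ and $B$ to agree exactly. We allow a bounded error and use batches to keep it from accumulating.

### A. Balancing odd and even rows

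**Lemma IV.1.** Let $r_1\ge\dots\ge r_n$. With $n-1$ trades we can ensure that $\phi_a=\sum_i(-1)^{i-1}A_{ia}$ satisfies $|\phi_a|\le3$ for every column $a$.

*Proof.* Consider disjoint pairs $\{i,i+1\}$ with $i\in I$, and put $\psi_a=\sum_{i\in I}(A_{ia}-A_{i+1,a})$. We first show that one trade per pair gives new values with

$$-1\le\psi'_a\le\max(\psi_a,0).\tag{6}$$

In each pair, match every column reading $(0,1)$ to a distinct column reading $(1,0)$. This is possible since $r_i\ge r_{i+1}$. Draw an arc from the first column to the second. The arcs represent switches on disjoint entries, and $\psi_a$ is at least the indegree of $a$ minus its outdegree.

If $\psi_a\le-2$, a maximal directed trail from $a$ ends at a column $b$ whose indegree exceeds its outdegree. Thus $\psi_b\ge1$. The switches on the trail raise $\psi_a$ by two, lower $\psi_b$ by two, and preserve the other values. Repeating this gives (6). All changes within one pair amount to a single trade.

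Apply (6) first with $I$ the set of odd $i<n$. This gives $\phi_a\ge-1$. Now let $I$ be the set of even $i<n$. For this choice $|\phi_a+\psi_a|\le1$ holds in every binary matrix, so $\psi_a\le2$. Applying (6) again gives $-1\le\psi'_a\le2$, and hence $|\phi_a|\le3$. ∎

### B. Removing differences with batches

Let $A$ and $B$ have the same row sums, and write $\Delta=A-B$. Call $(a,i,k)$ a *triple* if $\Delta_{ia}=1$ and $\Delta_{ka}=-1$. Its *partners* are the columns in

$$V_{ik}=\{b:\Delta_{kb}>\Delta_{ib}\}.$$

A partner $b$ satisfies $A_{kb}>A_{ib}$ or $B_{ib}>B_{kb}$. So a switch on rows $i,k$ and columns $a,b$ is available in $A$ or in $B$. It removes both differences in column $a$. It changes $(\Delta_{ib},\Delta_{kb})$ by one of

$$(-1,0)\to(0,-1),\qquad(0,1)\to(1,0),\qquad(-1,1)\to(0,0),$$

so it does not increase the number of differences in column $b$.

To choose many such switches at once, we use a theorem of Haxell [15].

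**Theorem IV.2.** Let the vertices of a graph with maximum degree at most $d$, where $d\ge1$, be partitioned into classes of size at least $2d$. Then some independent set contains one vertex from each class.

From now on, let $M=1000$.

**Lemma IV.3.** Suppose that $A$ and $B$ have the same row sums, that their column sums differ by at most $6$, and that they differ in at most $2M$ entries of each column. Then $O(1)$ batches applied to $A$ and $B$ leave at most $M$ differences in each column.

*Proof.* Call a column *heavy* if it has more than $M$ differences. It suffices to remove two differences from every heavy column without increasing any column's count, and to repeat this $M/2$ times.

We first assign a partner to every triple so that no entry is used too often. Let row $i$ of $\Delta$ have $t_i$ entries of each sign. Call the rows $(i,k)$ of a triple *close* if $|V_{ik}|\le\frac12\max(t_i,t_k)$.

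Outside $V_{ik}$, each $-1$ of row $i$ is also a $-1$ of row $k$, and each $+1$ of row $k$ is also a $+1$ of row $i$. Close rows therefore share at least $\frac12\max(t_i,t_k)$ nonzero columns. Row $i$ has $2t_i$ nonzero columns, each shared with at most $2M$ rows. So it is close, in either order, to at most $8M$ rows.

Since $\sum_b(\Delta_{kb}-\Delta_{ib})=0$, the number of triples with rows $(i,k)$ is at most $|V_{ik}|$. For each close $(i,k)$, give these triples distinct partners. Assigning the partner $b$ *uses* the entries $(i,b)$ and $(k,b)$. As $V_{ik}$ and $V_{ki}$ are disjoint, each entry is used at most $8M$ times in this stage.

Treat the other triples one at a time, avoiding entries already used $16M$ times in this second stage. Row $i$ occurs in at most $4Mt_i$ triples, so it has at most $t_i/4$ such entries. At most $(t_i+t_k)/4<|V_{ik}|$ partners are excluded, so one is always available.

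Each triple now determines a $2\times2$ submatrix. An entry lies in at most $2M$ of them as part of the column of the triple, and in at most $24M$ as part of the partner column. Each submatrix therefore meets at most $104M$ others.

A heavy column has at least $497$ entries of each sign, and hence at least $497^2>208M$ triples. By Theorem IV.2, we can choose one triple from each heavy column so that the submatrices have no entry in common.

Each chosen submatrix contains a difference in both of its columns, so a column meets at most $2M$ of them. Greedy coloring splits the corresponding switches into at most $4M$ batches in $A$ and $4M$ batches in $B$. ∎

**Lemma IV.4.** If $A$ and $B$ have the same margins and differ in at most $M$ entries of each column, then they are joined by $O(\log n)$ batches.

*Proof.* In each row of $\Delta$, match the entries $+1$ with the entries $-1$, and draw an arc from the column of the former to that of the latter. Every column has equal indegree and outdegree, at most $M/2$. Add loops to make these degrees exactly $M/2$. A regular bipartite multigraph splits into perfect matchings, so the arcs split into $M/2$ families of vertex-disjoint cycles.

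Changing the entries of one family at a time leads from $A$ to $B$ through binary matrices with the same margins. We may thus assume that every nonzero column of $\Delta$ has exactly one entry of each sign.

Now view each such column as an arc from the row of its $+1$ to the row of its $-1$. These arcs split into directed cycles of length at most $n$. If the arc $b$ is followed by the arc $a$, then $b$ is a partner of the triple in column $a$. The corresponding switch replaces the two arcs by one, or removes both if the cycle has length two.

Pair up consecutive arcs in every cycle. One batch in $A$ and one in $B$ reduce each length $s>2$ to $\lceil s/2\rceil$ and remove the cycles of length two. After $\lceil\log_2n\rceil$ rounds the matrices agree. ∎

### C. Proof of the upper bound

**Theorem IV.5.** Any two binary matrices with $n\ge2$ rows and the same margins are joined by $O(n\log^2n)$ trades. The implied constant does not depend on the margins or on the number of columns.

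*Proof.* Consider matrices $A$ and $B$ with the same row sums whose column sums differ by at most $6$. Let $U(n)$ be the largest number of trades needed to leave at most $M$ differences in each column. Clearly $U(n)=0$ for $n\le M$.

Sort the rows and apply Lemma IV.1 to both matrices. A column with sum $c_a$ has $(c_a+\phi_a)/2$ ones in the odd rows and $(c_a-\phi_a)/2$ in the even rows. Within each half, the column sums of $A$ and $B$ thus differ by at most $(6+3+3)/2=6$.

Apply the procedure recursively to the two halves. This leaves at most $2M$ differences in each column. Lemma IV.3 and Theorem III.4 reduce this to $M$ with $O(n\log n)$ trades. Hence

$$U(n)\le U(\lceil n/2\rceil)+U(\lfloor n/2\rfloor)+O(n\log n),$$

and $U(n)=O(n\log^2n)$.

If $A$ and $B$ have the same margins, Lemma IV.4 joins the resulting matrices by $O(\log n)$ batches. By Theorem III.4, these take a further $O(n\log^2n)$ trades. ∎

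## V. CONCLUSION

We have made the irreducibility of the Curveball chain quantitative. For $n$ rows, the largest diameter of its state graph lies between $\frac12n\log_2n$ and $O(n\log^2n)$, and for equal row sums it is $\Theta(n\log n)$. We have not closed the remaining factor of $\log n$ for general margins, although we expect the lower bound to have the right order.

These bounds show how much a better choice of trades could gain. No modification of the algorithm can sample all margins with $o(n\log n)$ trades. On the other hand, no lower bound that applies to all rules for choosing trades can exceed order $n\log^2n$, since one rule is to draw a uniform matrix and walk to it. That rule presupposes a sample, so our construction is not itself a faster sampler and does not bound the mixing time of the standard chain. It remains open whether a simple rule, depending only on the current matrix, samples every set of margins with a near-linear number of trades.
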